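\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{defi}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\up{\psi^{\uparrow}}
\def\eps{\varepsilon}

\title{The Exact Approximation Threshold of\\ Self-Normalized Softmax Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Penalties on the log-normalizer of a softmax are widely used in language modeling, both to let raw scores stand in for probabilities and, under the name \emph{z-loss}, to stabilize training. They can also destroy the convexity of multiclass logistic regression. Earlier work \cite{andreas} bounded the likelihood lost by shrinking an unconstrained model, but how close an efficient algorithm can come to the best self-normalized model has remained unknown. We determine this exactly. Each convex penalty has an explicit constant $\Psi$ such that, for every $\eps>0$ and every sufficiently large number of labels, the penalized log-loss of a linear softmax can be minimized in polynomial time to additive error $\Psi+\eps$, while error $\Psi-\eps$ is NP-hard. For the z-loss $\lambda\log^2Z$, the constant is positive for every $\lambda>0$ and equals $\frac12\log(e\lambda/2)+o(1)$ for large $\lambda$. With four or more labels, and assuming $\mathrm{P}\ne\mathrm{NP}$, arbitrarily small error is achievable if and only if the slope of the penalty is never below $-1$.
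\end{abstract}

\section{Introduction}
The softmax is the standard way to turn scores into probabilities, and its normalizer $Z$, a sum over all labels, is expensive when labels are many. A \emph{self-normalized} model is trained so that $\log Z$ stays near zero, which allows the sum to be skipped at test time \cite{devlin,ak,chen,gm}. The usual method adds $\lambda\log^2Z$ to the log-loss \cite{devlin}. The same term, called z-loss, is used to stabilize the training of large language models \cite{palm,stollenwerk}.

The closest earlier work is by Andreas, Rabinovich, Klein and Jordan \cite{andreas}. They studied log-linear models, a setting that includes retraining the last layer of a network. They obtained a self-normalized model by shrinking the maximum likelihood estimate, and bounded the likelihood lost by a multiple of the model's divergence from the uniform distribution. They asked how self-normalizable distributions can be characterized, and whether a simple property of the target gives a lower bound on the loss. Other work analyzes the normalizers that result from subsampled penalties \cite{ak} and from noise-contrastive estimation \cite{gm}.

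These results leave the training problem itself open. Without the penalty it is convex, whereas the set of approximately self-normalizing parameters is not \cite{andreas}. The guarantee for shrinking can approach $\log K$ for $K$ labels, which is the loss of guessing uniformly. To our knowledge, no guarantee independent of $K$ and no hardness result were known.

We settle the problem for large label sets, for every convex penalty. The best additive error achievable in polynomial time is the value $\Psi$ of a convex program in two variables (Thm.~\ref{thm:main}). It is attained by solving a convex relaxation and then giving one label a constant logit. The matching lower bound assumes only $\mathrm{P}\neq\mathrm{NP}$. We also obtain a limit on any answer to the questions of \cite{andreas}: at tolerance $\delta$, every polynomial-time computable lower bound on the likelihood lost must sometimes miss by about $\log\frac1{2\delta}$ (Cor.~\ref{cor:constrained}).

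\section{Notation and Basic Definitions}
A \emph{data set} consists of examples $(x_i,y_i)\in\mathbb{Q}^d\times[K]$ with positive rational weights $\omega_i$ that sum to one. We write $\E$ for the weighted average and $(X,Y)$ for a random example. A label is \emph{unused} if no example carries it. A \emph{model} $\theta=(w_y,b_y)_{y\in[K]}$ has logits, log-normalizer and predictions
\[
z_y(x)=\langle w_y,x\rangle+b_y,\qquad A(x)=\log\sum_y e^{z_y(x)},\qquad q(y|x)=e^{z_y(x)-A(x)}.
\]
Logarithms are natural, and $a_+=\max(a,0)$. A function is \emph{coercive} if it tends to $+\infty$ at infinity.

\begin{defi}[Penalty]
A \emph{penalty} is a coercive convex function $\varphi:\R\to[0,\infty)$ with $\varphi(0)=0$ that has polynomial growth and can be evaluated to any precision in polynomial time. With $\psi(a)=a+\varphi(a)$, the training objective is
\[
F(\theta)=\E\big[-\log q(Y|X)+\varphi(A(X))\big]=\E\big[\psi(A(X))-z_Y(X)\big].
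\]
The penalty is \emph{mild} if $\psi$ is nondecreasing, and \emph{steep} otherwise.
\end{defi}

The penalty is fixed throughout. By convexity and coercivity there are constants $\kappa,C>0$ with
\begin{equation}\label{eq:growth}
\varphi(a)\ge\kappa|a|-C .
\end{equation}
The z-loss $\lambda a^2$ is steep for every $\lambda>0$. For a steep penalty $\psi$ is coercive. Let $a_*$ be its smallest minimizer, and put
\[
\psi_*=\psi(a_*),\qquad \up(a)=\psi(\max(a,a_*)).
\]
The function $\up$ is convex and nondecreasing, and $(1+\kappa)a-C\le\up(a)\le\psi(a)$.

\begin{defi}[Additive error]
An algorithm \emph{achieves error} $\alpha$ if, given a data set and a bound $B\ge\log K$ written in binary, it returns in polynomial time a model $\theta$ with
\[
F(\theta)\le\min_{\|\theta'\|_\infty\le B}F(\theta')+\alpha .
\]
The returned model need not satisfy the bound $B$.
\end{defi}

\begin{defi}[Threshold]
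For a mild penalty let $\Psi=0$. For a steep penalty define, for $t,v,a\in\R$,
\begin{align*}
g_a(t,v)&=t+\up\big(\log(e^v+e^{a-t})\big)-\up(a),\\
g_{-\infty}(t,v)&=t+\psi(v)-\psi_*,
\end{align*}
and let
\begin{equation}\label{eq:Psi}
\Psi=\inf_{t,v}\ \sup_{a\in[-\infty,\infty)}g_a(t,v).
\end{equation}
\end{defi}

Each $g_a$ is convex in $(t,v)$, and $\Psi$ is finite (App.~\ref{app:finite}).

A \emph{projection game} consists of a bipartite graph $(U,W,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\tau:U\cup W\to\Sigma$ satisfies the edge $e=(\alpha,\beta)\in U\times W$ if $\pi_e(\tau(\alpha))=\tau(\beta)$. The \emph{value} is the largest fraction of edges satisfied by one labeling.

\begin{prop}[PCP theorem with parallel repetition \cite{almss,raz}]\label{prop:pcp}
For every $\eta\in(0,1)$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish projection games of value $1$ from those of value at most $\eta$.
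\end{prop}

\section{Complexity of Self-Normalized Training}
Normalization combines two inequalities. The inequality $A\le0$ is convex in $\theta$, and $A\ge0$ is not. A mild penalty never pushes $A$ upward harder than the log-loss pushes it down, so $F$ is convex, and the ellipsoid method \cite{gls} achieves every positive error.

For the rest of this section the penalty is steep. Removing the upward push gives the convex relaxation
\[
R(\theta)=\E\big[\up(A(X))-z_Y(X)\big]\ \le\ F(\theta).
\]
A similar one-sided relaxation was used for Bayesian networks in \cite{guo}. We show that $R$ can be rounded at cost $\Psi$, that some data sets force this cost, and that any such data set yields a hardness result.

\subsection{Rounding the Relaxation}
A minimizer of $R$ may have normalizers that are far too small. We put a floor under them by giving one label a constant logit, a device also used in attention layers \cite{xiao}. Fix $\eps\in(0,1)$ and rationals $t,v$ with $\sup_ag_a(t,v)\le\Psi+\eps$.

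\begin{algorithm}[h]
\caption{Relax and round}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a data set and a bound $B$
\State Find $\theta$ with $R(\theta)\le\min_{\|\theta'\|_\infty\le B}R(\theta')+\eps$
\State Choose a label $y_0$ minimizing $c(y_0)=\E\big[(z_Y(X)-t-v)\mathbf 1\{Y=y_0\}\big]$
\State \textbf{Return} the model with $z'_{y_0}\equiv v$ and $z'_y=z_y-t$ for $y\ne y_0$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:round}
Alg.~\ref{alg} achieves error $\Psi+2\eps+O\big(\frac{\log K}{K}\big)$, where the implied constant depends only on $\varphi$ and $\eps$. The last term can be dropped if some label is unused.
\end{prop}
\begin{proof}
Line 2 is a convex minimization over a box, so it takes polynomial time \cite{gls}. At an example, let $a=\log\sum_{y\ne y_0}e^{z_y}\le A$. The new log-normalizer is $A'=\log(e^v+e^{a-t})\ge v$.

If $A'\ge a_*$, then $t+\psi(A')=g_a(t,v)+\up(a)$. If $A'<a_*$, then $\psi(A')\le\psi(v)$, and so $t+\psi(A')\le g_{-\infty}(t,v)+\psi_*$. In both cases
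\[
t+\psi(A')\le\up(A)+\Psi+\eps .
\]
Subtracting $t+z'_Y$ and averaging shows that the returned model has objective at most $R(\theta)+\Psi+\eps+c(y_0)$.

An unused label has $c=0$. In general $c(y_0)\le(\E z_Y-t-v)/K$, since the values of $c$ sum to the numerator. Comparison with the uniform model, whose logits all equal $-\log K$, gives $R(\theta)\le\log K+1$. Also $\up(A)\ge(1+\kappa)z_Y-C$, so $R(\theta)\ge\kappa\,\E z_Y-C$. Hence $c(y_0)\le O(\frac{\log K}K)$.
\end{proof}

\subsection{Constructing Gap Instances}
In logarithmic coordinates the simplex bounds a strictly convex set and meets a line at most twice, a fact used in \cite{lin} to study multinomial confidence sets. Collinear inputs are therefore hard to normalize simultaneously. We use a quantitative form of this fact, which is standard for exponential families \cite{nielsen}. It follows by substituting $z_y=A+\log q(y|\cdot)$ into the definition of $A$.

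\begin{obs}\label{obs:three}
For any model, any $x,x'$ and any $\gamma\in[0,1]$,
\[
A\big((1-\gamma)x+\gamma x'\big)=(1-\gamma)A(x)+\gamma A(x')+\log\sum_yq(y|x)^{1-\gamma}q(y|x')^{\gamma}.
\]
\end{obs}

Call a function $G=\omega_0g_{-\infty}+\sum_{j=1}^m\omega_jg_{a_j}$ a \emph{profile} if it is coercive, the $a_j$ are rational, and the $\omega_j$ are positive rationals that sum to one. A minimax argument gives the following (App.~\ref{app:finite}).

\begin{obs}\label{obs:profile}
For every $\eps>0$ there is a profile with $\min G\ge\Psi-\eps$.
\end{obs}

We now realize any profile by a data set. Its inputs lie on many rays from the origin, with one label for each ray.

\begin{prop}\label{prop:gap}
For every profile $G$ and $\eps>0$ there are an integer $k$, a data set with labels in $[k]$, and a $k$-label model $\theta^\circ$ such that every model $\theta$ with any number $K\ge k$ of labels satisfies
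\[
F(\theta)\ge R(\theta^\circ)+\min G-\eps .
\]
\end{prop}
\begin{proof}
Let $M$ be a large integer. All $o(1)$ terms refer to $M\to\infty$ and are uniform in $\theta$ and $K$. Put
\[
\Lambda=M^2,\qquad k=\lceil e^\Lambda\rceil,\qquad a_0=-M,\qquad c_j=1+a_j/\Lambda\quad(0\le j\le m).
\]
Let $u_y=e_y-\frac1k\mathbf 1\in\R^k$, so that $\sum_yu_y=0$. The data set contains $(c_ju_y,y)$ with weight $\omega_j/k$, for each $y\in[k]$ and $0\le j\le m$. Write
\[
\bar a=\sum_{j\ge0}\omega_ja_j=-\omega_0M+O(1),\qquad r=-\bar a+\omega_0\psi_*+\sum_{j\ge1}\omega_j\up(a_j).
\]

\emph{The relaxed model.} Let $\theta^\circ$ have logits $z_y(x)=(\Lambda+\sqrt M)\big(\frac{k}{k-1}x_y-1\big)$. At $c_ju_y$ the logit of $y$ is $a_j(1+M^{-3/2})=a_j+o(1)$, including when $j=0$. The other labels contribute at most $ke^{-\Lambda-\sqrt M}=o(1)$ to the normalizer. Thus $A\to a_j$ for $j\ge1$ and $A\to-\infty$ for $j=0$. It follows that $R(\theta^\circ)=r+o(1)$.

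\emph{Averaging an arbitrary model.} Given $\theta$, let
\[
\bar z(c)=\frac1k\sum_{y\le k}z_y(cu_y),\qquad \bar A_j=\frac1k\sum_{y\le k}A(c_ju_y),\qquad v=\bar A_0 .
\]
Since $\bar z$ is affine, we can define $t$ and $\zeta$ by $\bar z(c)=-t+(c-1)\Lambda(1+\zeta)$. Then $\bar z(c_j)=a_j(1+\zeta)-t$. Jensen's inequality gives $A(0)\le\bar A_j$ for every $j$, and $\bar z(0)\le A(0)-\log k\le v-\Lambda$. The latter rearranges to
\begin{equation}\label{eq:half}
\zeta\ge-(t+v)/\Lambda .
\end{equation}

Fix $j\ge1$ and let $\gamma=1-c_0/c_j=(1+o(1))/M$. Apply Obs.~\ref{obs:three} with $x=c_ju_y$ and $x'=0$. Using the weighted arithmetic--geometric mean inequality on the labels other than $y$,
\[
\sum_{y'}q(y'|x)^{1-\gamma}q(y'|0)^\gamma\le1-q(y|x)+\gamma+q(y|0)^\gamma .
\]
Let $\bar q=\frac1k\sum_{y\le k}q(y|c_ju_y)$. We average over $y\le k$, using concavity, $\sum_yq(y|0)\le1$ and $A(0)\le\bar A_j$. This gives
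\[
v\le\bar A_j+\log\big(1-\bar q+\gamma+k^{-\gamma}\big).
\]
Concavity of the logarithm also gives $\bar z(c_j)\le\bar A_j+\log\bar q$. Exponentiate and add these two bounds. Since $\gamma+k^{-\gamma}\to0$, there is $\eps_M\to0$ such that
\begin{equation}\label{eq:floor}
\bar A_j\ge\log\big(e^v+e^{a_j(1+\zeta)-t}\big)-\eps_M\qquad(1\le j\le m).
\end{equation}

By convexity of $\psi$, we have $F(\theta)\ge\sum_j\omega_j(\psi(\bar A_j)-\bar z(c_j))$. For $j\ge1$ use $\psi\ge\up$ and \eqref{eq:floor}. The result is $F(\theta)\ge r+H(t,v,\zeta)$, where
\[
H(t,v,\zeta)=|\bar a|\zeta+t+\omega_0(\psi(v)-\psi_*)+\sum_{j\ge1}\omega_j\Big[\up\Big(\log\big(e^v+e^{a_j(1+\zeta)-t}\big)-\eps_M\Big)-\up(a_j)\Big].
\]

\emph{Minimizing $H$.} The function $H$ is convex, and we bound it on the half-space \eqref{eq:half}. Choose $\rho$ so that $G\ge\min G+1$ whenever $\max(|t|,|v|)\ge\rho$. On the box $|t|,|v|\le\rho$, $|\zeta|\le1$, local Lipschitz continuity gives
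\[
H=G(t,v)+|\bar a|\zeta+O(|\zeta|+\eps_M).
\]
Here $|\bar a|=\Theta(M)$, and \eqref{eq:half} forces $\zeta\ge-2\rho/M^2$. Hence $H\ge G(t,v)+|\zeta|-o(1)$ on the part of the box in the half-space. This is at least $\min G-o(1)$, and on the boundary of the box it is at least $\min G+1-o(1)$.

Let $(t^*,v^*)$ minimize $G$. The point $(t^*,v^*,-(t^*+v^*)/\Lambda)$ lies in the half-space and inside the box, and has $H=\min G+o(1)$. A segment from it to any point of the half-space outside the box crosses the boundary. By convexity, $H$ is at least as large at the endpoint as at the crossing. Therefore $H\ge\min G-o(1)$ on the whole half-space.
\end{proof}

\subsection{Converting Gaps into Hardness}
Suppose that a linear function $\chi$ of some extra features takes only the values $\pm1$. Two unused labels with logits $-N\pm s\chi$ then add exactly $2e^{-N}\cosh s$ to the normalizer. By varying the scale $s$ between examples, they can raise each small normalizer to $e^{a_*}$ and so close the gap between $F$ and $R$. We arrange that it is NP-hard to tell whether such a function is available.

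The encoding below follows the reductions from two-prover games to quadratic programming in \cite{fl,br}. Turning a relaxation gap into a matching hardness result parallels Raghavendra's theorem for constraint satisfaction \cite{ragh}, although the argument here does not need the Unique Games Conjecture.

Fix a projection game and a rational $\eta\in(0,1)$. Consider vectors $h$ with one coordinate $h_0$, whose unit vector is $e_0$, and a coordinate $h(\alpha,\sigma)$ for each $\alpha\in U\cup W$ and $\sigma\in\Sigma$. Take the linear forms
\begin{align*}
&\textstyle\sum_\sigma f(\sigma)h(\alpha,\sigma)-h_0 &&\text{for }\alpha\in U\cup W,\ f\in\{\pm1\}^\Sigma,\\
&\pm h(\alpha,\sigma)-h(\beta,\pi_e(\sigma)) &&\text{for }e=(\alpha,\beta)\in E,\ \sigma\in\Sigma .
\end{align*}
Let $n$ be the number of these forms, and let $\Xi$ be the list of their coefficient vectors, each multiplied by $n/\eta$. Define a random vector $p$ by
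\[
\langle h,p\rangle=\sum_\sigma f(\sigma)h(\alpha,\sigma),
\]
where $(\alpha,\beta)\in E$ and $f\in\{\pm1\}^\Sigma$ are uniform and independent. For fixed $\Sigma$, both $\Xi$ and the sample space of $p$ have polynomial size.

\begin{obs}\label{obs:sign}
(i) If the game has value $1$, there are $h^+,h^-$ with $h^\pm_0=1$ and $\langle h^\pm,\xi\rangle\le0$ for all $\xi\in\Xi$, such that $\langle h^+,p\rangle=-\langle h^-,p\rangle\in\{\pm1\}$ always.

(ii) If the game has value at most $\eta$, then every $h$ with $h_0\le1$ and $\langle h,\xi\rangle\le n$ for all $\xi\in\Xi$ satisfies $\E_p\langle h,p\rangle^2\le6\eta$.
\end{obs}
\begin{proof}
(i) Let $\tau$ satisfy every edge. Set $h_0^\pm=1$, $h^\pm(\alpha,\tau(\alpha))=\pm1$ for $\alpha\in U$, and $h^\pm(\beta,\tau(\beta))=1$ for $\beta\in W$. Set all other coordinates to zero.

(ii) Every form is at most $\eta$ at $h$. Thus $\|h(\alpha,\cdot)\|_1\le2$ at every vertex, and $|h(\alpha,\sigma)|\le|h(\beta,\pi_e(\sigma))|+\eta$ on every edge. Label the vertices independently, giving $\alpha$ the label $\sigma$ with probability at least $|h(\alpha,\sigma)|/2$. The edge $(\alpha,\beta)$ is satisfied with probability at least
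\[
\tfrac14\sum_\sigma|h(\alpha,\sigma)|\,|h(\beta,\pi_e(\sigma))|\ge\tfrac14\big(\|h(\alpha,\cdot)\|_2^2-2\eta\big).
\]
The average of this over edges is at most $\eta$. Finally, $\E_p\langle h,p\rangle^2$ is the average of $\|h(\alpha,\cdot)\|_2^2$ over edges.
\end{proof}

\begin{prop}\label{prop:hard}
Fix a data set with labels in $[k]$, a $k$-label model $\theta^\circ$, and $K\ge k+2$. Let $R^\circ=R(\theta^\circ)$, let $F^*$ be the infimum of $F$ over $K$-label models, and let $0<\eps'<(F^*-R^\circ)/2$. There is a constant $B$ such that, for $K$-label data sets, it is NP-hard to distinguish
\begin{itemize}
\item[(a)] some model with $\|\theta\|_\infty\le B$ has $F(\theta)\le R^\circ+\eps'$, from
\item[(b)] every model has $F(\theta)\ge F^*-\eps'$.
\end{itemize}
\end{prop}
\begin{proof}
Let $(x_i,y_i)$ and $\omega_i$ be the fixed examples and weights, and let $Z_i$ be the normalizer of $\theta^\circ$ at $x_i$. Take a small rational $\eps>0$. Choose $N\ge1+\log K$ and rationals $s_i\ge0$ such that
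\begin{equation}\label{eq:fill}
\Big|\log\big(Z_i+e^{-N}(K-k-2+2\cosh s_i)\big)-\max(\log Z_i,a_*)\Big|\le\eps .
\end{equation}
For large $N$ this is possible with $s_i=0$ when $\log Z_i\ge a_*$, and by continuity otherwise. The constant $\eta$ is chosen last.

Given a game from Prop.~\ref{prop:pcp}, append its coordinates to the features. Replace example $i$ by the following copies, all with label $y_i$:
\begin{itemize}
\item \emph{main copies} $(x_i,s_ip)$, distributed according to $p$, with total weight $(1-\eps)\omega_i$;
\item $(x_i,0)$ and $(x_i,e_0)$, each with weight $\eps\omega_i/3$;
\item $(x_i,\xi)$ for $\xi\in\Xi$, each with weight $\eps\omega_i/(3n)$.
\end{itemize}
This takes polynomial time.

\emph{Value $1$ implies (a).} Keep $\theta^\circ$ on the first $k$ labels, with zero weights on the new coordinates. Give every other label bias $-N$. Two of these labels get weights $(0,h^+)$ and $(0,h^-)$ from Obs.~\ref{obs:sign}, and the rest get zero weights.

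The logit of the true label is unchanged at every copy. At a main copy, $A$ equals the first logarithm in \eqref{eq:fill}, so $\psi(A)=\up(\log Z_i)+O(\eps)$. At the remaining copies every added logit is at most $1-N$, so the normalizer lies in $[Z_i,Z_i+1]$. Hence $F\le R^\circ+O(\eps)$, with a constant that depends only on $\varphi$, $\theta^\circ$ and the fixed data set. The parameters are bounded independently of the game.

\emph{Value at most $\eta$ implies (b).} Consider a model with $F\le F^*$, since otherwise there is nothing to prove. Write $z_{iy}=z_y(x_i,0)$, and let $h_y$ be the weights of label $y$ on the new coordinates. The log-loss and the penalty are nonnegative, so at each copy each is at most $F^*$ divided by the weight of that copy. By \eqref{eq:growth} there is $Q\ge1$, independent of $\eta$, the game and the model, with
\[
-Q\le z_{iy_i}\le A(x_i,0)\le Q,\qquad A(x_i,e_0)\le Q,\qquad A(x_i,\xi)\le Qn .
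\]
Put $D_{iy}=2Q-z_{iy}\ge Q$. No logit exceeds the log-normalizer, so
\[
\langle h_y,e_0\rangle\le Q-z_{iy}\le D_{iy},\qquad\langle h_y,\xi\rangle\le Qn-z_{iy}\le nD_{iy}.
\]
Obs.~\ref{obs:sign}(ii), applied to $h_y/D_{iy}$, gives $\E_p\langle h_y,p\rangle^2\le6\eta D_{iy}^2$.

Fix $i$. By Markov's inequality, with probability at least $1-6Ks_i^2\sqrt\eta$ over $p$ we have $|s_i\langle h_y,p\rangle|\le\eta^{1/4}D_{iy}$ for every $y$. For such $p$, convexity of the exponential gives
\[
\big|e^{z_y(x_i,s_ip)}-e^{z_{iy}}\big|\le e^{z_{iy}}\big(e^{\eta^{1/4}D_{iy}}-1\big)\le\eta^{1/4}e^{z_{iy}+D_{iy}}=\eta^{1/4}e^{2Q}.
\]
Both $e^{z_{iy_i}}$ and $e^{A(x_i,0)}$ lie in $[e^{-Q},e^Q]$. The penalized loss at such a main copy therefore differs from that at $(x_i,0)$ by $o(1)$ as $\eta\to0$, uniformly in the game and the model.

The logits $z_{iy}$ come from a $K$-label model on the fixed data set, whose objective is at least $F^*$. All other copies have nonnegative loss. Thus $F\ge(1-\eps)F^*-o(1)$. Choosing $\eps$ and then $\eta$ small enough completes the proof.
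\end{proof}

The reduction does not depend on labels being absent from the data. Each unused label can be given one example at the origin with a small constant weight, because losses are nonnegative and the model in (a) has bounded parameters. The three steps combine into the main result.

\begin{thm}\label{thm:main}
For every steep penalty and every $\eps\in(0,\Psi)$ there is $K_0$ such that, for each fixed $K\ge K_0$, error $\Psi+\eps$ is achievable and error $\Psi-\eps$ is NP-hard to achieve.
\end{thm}
\begin{proof}
The first claim is Prop.~\ref{prop:round} with $\eps/3$ in place of $\eps$ (we may assume $\eps<1$). By Obs.~\ref{obs:profile} and Prop.~\ref{prop:gap}, there are a data set and a $k$-label model with $F^*-R^\circ\ge\Psi-\eps/4$ for every $K\ge k$. Apply Prop.~\ref{prop:hard} with $\eps'=\eps/4$. In case (a), an algorithm with error $\Psi-\eps$ returns a model with $F\le F^*-\eps/2$. In case (b), every model has $F\ge F^*-\eps/4$. Evaluating $F$ at the output distinguishes the two cases.
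\end{proof}

A positive gap already occurs with four labels. This gives a complete classification of penalties, proved in App.~\ref{app:four}.

\begin{cor}\label{cor:dich}
Every steep penalty has $\Psi>0$. For each fixed $K\ge4$, assuming $\mathrm P\ne\mathrm{NP}$, every positive error is achievable if and only if the penalty is mild.
\end{cor}

\section{Applications: z-Loss and Constrained Likelihood}
For specific penalties the program \eqref{eq:Psi} simplifies. The calculations are in App.~\ref{app:eval}.

\begin{cor}\label{cor:eval}
(i) For the z-loss $\varphi(a)=\lambda a^2$,
\[
\Psi=\inf_{x>0}\big[\lambda x^2+T(x)\big],\qquad T(x)=\sup_{a\ge0}\Big[a-\log\big(e^{\sqrt{x^2+a^2}}-e^{-x}\big)\Big].
\]
As $\lambda\to\infty$, $\Psi=\frac12\log(e\lambda/2)+o(1)$. As $\lambda\to0$, $\Psi/\lambda\to x_0^2$, where $x_0=\inf\{x:T(x)=0\}\in(0,1]$.

(ii) For $\varphi(a)=\lambda|a|$, we have $\Psi=0$ if $\lambda\le1$, and otherwise
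\[
\Psi=\tfrac{\lambda+1}2\log\tfrac{\lambda+1}2-\tfrac{\lambda-1}2\log\tfrac{\lambda-1}2 .
\]
\end{cor}

Numerically, $x_0^2\approx0.39$. At the values $\lambda=0.1$, $1$ and $10$ tested in \cite{gm}, the z-loss threshold is about $0.04$, $0.38$ and $1.34$ nats.

In \cite{andreas} normalization is a constraint rather than a penalty. Call a model \emph{$\delta$-normalized} if $\E A(X)^2\le\delta^2$. Let $L(\delta)$ be the least log-loss of a $\delta$-normalized model with $\|\theta\|_\infty\le B$.

\begin{cor}\label{cor:constrained}
Fix rationals $0<\delta_0\le\delta\le1/3$.

(i) For every $K$ and every fixed $\eps>0$, one can find in polynomial time a $(\delta+\delta_0+\eps)$-normalized model with log-loss at most $L(\delta_0)+\log\frac1{2\delta}+\delta+3\delta_0+\eps$.

(ii) There are constants $K$, $B$ and $L$ for which it is NP-hard to distinguish data sets with $L(\delta_0)\le L$ from those on which every $\delta$-normalized model has log-loss greater than $L+\log\frac1{2\delta}-\delta^2$.
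\end{cor}
\begin{proof}
(i) Minimize $-\E z_Y$ over $\|\theta\|_\infty\le B$ subject to $\E A_+^2\le\delta_0^2$. This program is convex and has value at most $L(\delta_0)+\delta_0$. Its numerical error is absorbed in $\eps$. Apply line 4 of Alg.~\ref{alg} with any $y_0$, with $v=-\delta$ and with $e^{-t}=2\sinh\delta$. Then $-\delta\le A'\le\delta+A_+$, which gives the normalization bound.

An example with $Y\ne y_0$ has log-loss at most $-z_Y+t+\delta+A_+$. One with $Y=y_0$ has log-loss at most $2\delta+A_+$. Now $t+\delta=-\log(1-e^{-2\delta})\ge2\delta$ for $\delta\le1/3$, and $z_Y\le A_+$. Both losses are therefore at most $-z_Y+t+\delta+2A_+$. Average, and use $t\le\log\frac1{2\delta}$.

(ii) Take the z-loss with $\lambda=1/(2\delta^2)$, so that $a_*=-1/(2\lambda)$, and take the profile $G=\frac12g_{-\infty}+\frac12g_{a_*}$. Write $v=a_*+\mu-x$ and $\log(e^v+e^{a_*-t})=a_*+\mu+x$, where $x>0$. Then
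\[
G=-\log(e^{\mu+x}-e^{\mu-x})+\tfrac\lambda2(\mu-x)^2+\tfrac\lambda2(\mu+x)_+^2 .
\]
If $\mu+x<0$, raising it to zero with $\mu-x$ fixed decreases $G$. So the positive part may be dropped in a lower bound. Using $\sinh x\le xe^{x^2/6}$,
\begin{align*}
\min G&\ge\min_{\mu,x}\big[\lambda\mu^2-\mu+\lambda x^2-\log(2\sinh x)\big]\\
&\ge-\tfrac1{4\lambda}+\tfrac12+\log\tfrac1{2\delta}+\tfrac12\log\big(1-\tfrac{\delta^2}3\big).
\end{align*}

Apply Props.~\ref{prop:gap} and~\ref{prop:hard}. Below, $o(1)$ denotes errors that can be made arbitrarily small by the choice of constants in those proofs. The model $\theta^\circ$ has $\max(A,a_*)=a_*+o(1)$ at every example. By \eqref{eq:fill}, the model built for case (a) has $\E(A-a_*)^2=o(1)$. Its log-loss is then at most a constant $L=R^\circ-\lambda a_*^2+o(1)=R^\circ-\frac1{4\lambda}+o(1)$. Subtracting $a_*$ from all its biases makes it $\delta_0$-normalized and leaves the log-loss unchanged.

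In case (b), a $\delta$-normalized model has log-loss at least
\[
F-\lambda\delta^2\ge R^\circ+\min G-\tfrac12-o(1)\ge L+\log\tfrac1{2\delta}-\tfrac{\delta^2}4-o(1).\qedhere
\]
\end{proof}

The likelihood lost to self-normalization is $L(\delta)-L(\infty)$, and $L(\infty)$ is the value of a convex program. Take $\delta_0=\delta$ in part (ii). Unless $\mathrm P=\mathrm{NP}$, every polynomial-time computable lower bound on this loss falls short by at least $\log\frac1{2\delta}-\delta^2$ on some data set. Part (i) shows that this is the right order once the tolerance is relaxed by a constant factor.

\section{Summary}
We determined how well a self-normalized linear softmax can be trained in polynomial time. Mild penalties keep the problem convex. Every other convex penalty, including the z-loss at any strength, makes it NP-hard to approximate with four or more labels. As the number of labels grows, the best achievable additive error tends to $\Psi$, and a convex relaxation followed by one constant logit attains it. These are worst-case results. They do not give the exact threshold for a particular small $K$, and the hardness proof does not cover $K=2$ or $K=3$.

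\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Existence of Profiles}\label{app:finite}
We prove that $\Psi$ is finite and establish Obs.~\ref{obs:profile}. Choose $\omega\in(0,1)$ with $(1-\omega)(1+\kappa)>1$, and let $G_1=\omega g_{-\infty}+(1-\omega)g_0$. The bounds $\up\ge\psi_*$ and $\up(a)\ge(1+\kappa)a-C$ give
\[
G_1(t,v)\ge t+(1-\omega)(1+\kappa)(-t)_++\omega\psi(v)-O(1).
\]
So $G_1$ is coercive, and $\Psi\ge\min G_1>-\infty$. At $(t,v)=(1,0)$ we have $\log(1+e^{a-1})\le a$ for $a\ge1$, while $g_a(1,0)$ is bounded for $a\le1$. Hence $\Psi<\infty$.

Consider the closed sets $\{g_a\le\Psi-\eps/3\}$ for $a\in\mathbb Q\cup\{-\infty\}$. Their intersection is empty, by \eqref{eq:Psi} and continuity in $a$. The two sets with $a\in\{-\infty,0\}$ have compact intersection, because $G_1$ is coercive. Hence finitely many of the sets, indexed by some $J$, have empty intersection.

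The set
\[
\{\ell\in\R^J:\text{ for some }(t,v),\ \ell_a>g_a(t,v)\text{ for all }a\in J\}
\]
is open, convex and closed under increasing any coordinate. It does not contain $(\Psi-\eps/3)\mathbf 1$. A separating hyperplane has a nonnegative normal, and so gives a convex combination $G_2$ of the $g_a$ with $G_2\ge\Psi-\eps/3$ everywhere.

For small $s>0$, the function $(1-s)G_2+sG_1$ is coercive, puts positive weight on $g_{-\infty}$, and is at least $\Psi-2\eps/3$. Finally, approximate its nonzero weights by rationals. The resulting convex functions converge to it uniformly on compact sets. They are therefore eventually coercive, and their minima converge to its minimum. \hfill$\square$

\subsection{A Gap with Four Labels}\label{app:four}
We prove Cor.~\ref{cor:dich}. The mild case is convex, so let $\varphi$ be steep. Use one feature, two labels named $\pm1$, and $K-2\ge2$ unused labels. For a small rational $s>0$, give weight $\frac12-s$ to each of $(1,1)$ and $(-1,-1)$, and weight $s$ to each of $(0,1)$ and $(0,-1)$.

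For $x=\pm1$, let $r_x$ put mass $1-s$ on label $x$ and mass $s$ on label $-x$. Let $\mathcal H$ be its entropy. Since $z_y(0)=\frac12(z_y(1)+z_y(-1))$,
\[
F=\mathcal H+\frac12\sum_{x=\pm1}\Big[\mathrm{KL}\big(r_x\,\|\,q(\cdot|x)\big)+\nu(A(x))\Big]+2s\,\psi(A(0)),
\]
where $\nu(a)=(1-2s)\varphi(a)-2sa$. By \eqref{eq:growth}, for all small $s$ the function $\nu$ is coercive and its minimizers lie in a fixed interval $[-C_1,C_1]$. Choose $s$ so small that also $C_1+\log(2\sqrt s)<a_*$. Put $V=\mathcal H+\min\nu+2s\psi_*$, so that $F\ge V$.

Let $\theta^\circ$ be the two-label model with $q(\cdot|x)=r_x$ and with $A(x)$ equal to a minimizer of $\nu$, for $x=\pm1$. Obs.~\ref{obs:three} gives $A(0)\le C_1+\log(2\sqrt s)<a_*$. Hence $R(\theta^\circ)\le V$.

Suppose that $F\to V$ along a sequence of $K$-label models. Then each term tends to its minimum. In particular $q(\cdot|x)\to r_x$ and $\limsup A(x)\le C_1$ for $x=\pm1$, and $\psi(A(0))\to\psi_*$. But Obs.~\ref{obs:three} then gives $\limsup A(0)<a_*$. This is a contradiction, since $a_*$ is the smallest minimizer of $\psi$.

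Thus $F^*>R(\theta^\circ)$, and Prop.~\ref{prop:hard} shows that some positive error is NP-hard to achieve. This data set has an unused label, so Prop.~\ref{prop:round} with $B\to\infty$ and $\eps\to0$ gives $\Psi\ge F^*-R(\theta^\circ)>0$. \hfill$\square$

\subsection{Evaluating the Threshold}\label{app:eval}
We prove Cor.~\ref{cor:eval}.

(i) Here $\psi(a)=\psi_*+\lambda(a-a_*)^2$. Translating both $a$ and $v$ by $a_*$ in \eqref{eq:Psi}, we may take $a_*=0$. Then $\sup_ag_a(t,v)\le t+\lambda x^2$ holds exactly when $|v|\le x$ and
\[
e^v+e^{a-t}\le e^{\sqrt{x^2+a^2}}\qquad\text{for all }a\ge0,
\]
since the conditions for $a<0$ follow from the one for $a=0$. The best choice is $v=-x$, and the least feasible $t$ is then $T(x)$. This proves the formula.

Taking $a=0$ gives the lower bound in
\[
-\log(2\sinh x)\le T(x)\le-\log(1-e^{-2x}),
\]
and the upper bound follows from $\sqrt{x^2+a^2}\ge\max(x,a)$. Use the upper bound at $x=(2\lambda)^{-1/2}$, and the lower bound together with $\sinh x\le xe^{x^2/6}$. These give $\Psi=\frac12\log(e\lambda/2)+o(1)$ as $\lambda\to\infty$.

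The function $T$ is nonincreasing and is positive near zero. Letting $a\to\infty$ shows that it is nonnegative. Also $T(1)=0$, because $e^{\sqrt{1+a^2}}-e^a\ge e^a/(1+2a)\ge\frac12>e^{-1}$. So $x_0\in(0,1]$ and $\Psi\le\lambda x_0^2$. For any $x_1<x_0$ we have $\Psi\ge\min(T(x_1),\lambda x_1^2)$ with $T(x_1)>0$. Hence $\Psi/\lambda\to x_0^2$ as $\lambda\to0$.

(ii) The penalty is mild exactly when $\lambda\le1$. For $\lambda>1$ we have $a_*=0$ and $\up(a)=(1+\lambda)a_+$, and the supremum of $g_a$ over real $a$ is attained at $a=0$. So $\sup_ag_a(t,v)\le t+x$ holds exactly when $v\ge-x/(\lambda-1)$ and $e^v+e^{-t}\le e^{x/(\lambda+1)}$. Substituting $\ell=2\lambda x/(\lambda^2-1)$,
\[
\Psi=\inf_{x>0}\Big[x-\log\big(e^{x/(\lambda+1)}-e^{-x/(\lambda-1)}\big)\Big]=\inf_{\ell>0}\Big[\tfrac{\lambda-1}2\,\ell-\log(1-e^{-\ell})\Big].
\]
The infimum is attained at $e^\ell=(\lambda+1)/(\lambda-1)$, which gives the stated value. \hfill$\square$

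\end{document}
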